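\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\title{Near-Optimal Coded Caching with Sublinear Subpacketization for Large Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For $K$ users and an uncached fraction $\Theta(1/\sqrt K)$, Krishnan's projective geometry scheme has constant rate and quasi-polynomial subpacketization. We reduce the rate at this cache size to within a factor $1+\eta$ of the information-theoretic minimum, which is $\Theta(1/\sqrt K)$, using a binary linear scheme with coded placement and subpacketization $O(K^{3/4+\epsilon})$. Here $\epsilon,\eta>0$ are arbitrary constants and $K$ is sufficiently large. More generally, subpacketization $K^{\epsilon}\sqrt{K/u}$ suffices at every uncached fraction $u\in[1/K,K^{-\epsilon}]$. In the same range, uncoded placement attains the same rate with subpacketization $K\log^{(t)}K$, for any fixed number $t$ of iterations of the logarithm. When there are at least $K$ files and all files are cached in the same way, the two results are optimal up to factors $O(K^\epsilon)$ among linear schemes and $O(\log^{(t)}K)$ among uncoded placements, respectively.
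\end{abstract}

\section{Introduction}
In the coded caching problem of Maddah-Ali and Niesen \cite{MaN}, a server with $N$ files broadcasts to $K$ users, each of which has stored the equivalent of $M$ files before the demands are known. Every file is split into $F$ subfiles, and $F$ is called the \emph{subpacketization}. The \emph{rate} $R$ is the length of the broadcast measured in files. No scheme has rate below the \emph{uncached fraction} $u=1-M/N$. The scheme of \cite{MaN} has rate $(1+o(1))u$ as $u\to0$, but it needs $F=\binom K{Ku}$.

Much subsequent work gives up some rate in order to reduce $F$. Most of it uses placement delivery arrays \cite{YCTC}, or the equivalent strong edge colorings \cite{YTCC} and hypergraphs \cite{SZG}; see \cite{STD,CKSB} and, recently, \cite{YCWC,WPCWC}. Krishnan \cite{Kri} used line graphs and projective geometry to obtain $R=O(1)$ and $F=q^{O((\log_qK)^2)}$ at $u=\Theta(1/\sqrt K)$, for a fixed prime power $q$. Combinatorial designs later brought $F$ down to $O(K)$ at this cache size, with $R=O(1)$ \cite{ASKVK}. A constant rate, however, is about $\sqrt K$ times the minimum.

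For rates close to the minimum, the closest earlier work that we know is that of Alon, Moitra and Sudakov \cite{AMS}, who decomposed nearly complete graphs into large induced matchings. These graphs were applied to small caches in \cite{STD}. Exchanging the roles of subfiles and transmissions as in \cite{SZG}, and replicating, turns them into schemes with $R=(1+o(1))u$ and $F=K^{1+\epsilon}$ at $u=1/\sqrt K$. All the constructions above use symmetric uncoded placement, for which a bound of \cite{Kri} forces $F\ge(1-o(1))K$ at this rate. Table~\ref{tab1} collects the comparisons.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Scheme & $F$ & $R$\\\hline
Maddah-Ali and Niesen \cite{MaN} & $2^{\Theta(\sqrt K\log K)}$ & $(1+o(1))u$\\\hline
Krishnan \cite{Kri} & $q^{O((\log_qK)^2)}$ & $O(1)$\\\hline
Agrawal et al.\ \cite{ASKVK} & $O(K)$ & $O(1)$\\\hline
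Derived from \cite{AMS} & $K^{1+\epsilon}$ & $(1+\eta)u$\\\hline\hline
Theorem \ref{thm:uncoded} (uncoded) & $K\log^{(t)}K$ & $(1+\eta)u$\\\hline
Theorem \ref{thm:linear} (coded) & $O(K^{3/4+\epsilon})$ & $(1+\eta)u$\\\hline
\end{tabular}
\caption{Upper bounds at uncached fraction $u=\Theta(1/\sqrt K)$.}
\label{tab1}
\end{table}

We determine the exponent of the subpacketization needed for a near-optimal rate when $u$ is polynomially small, both for symmetric linear schemes and for symmetric uncoded placement. Section~\ref{sec:model} fixes the model and Section~\ref{sec:lower} records the lower bounds. Section~\ref{sec:linear} gives a linear scheme that uses the geometry of \cite{AMS} twice, once on the indices of subfiles and once on the exponents of monomials. This nearly squares the number of users at almost no cost. Section~\ref{sec:graph} constructs nearly complete unbalanced bipartite graphs that can be strongly edge colored with only an iterated logarithmic factor more colors than the trivial bound. Section~\ref{sec:analysis} derives the two main results, Theorems \ref{thm:linear} and \ref{thm:uncoded}, which are summarized in Table~\ref{tab2}. Section~\ref{sec:conclusion} discusses their limitations.

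\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|c|c|c|}
\hline
Class & Range of $u$ & $F$ achieved & $F$ necessary\\\hline
Linear & $[\frac1K,K^{-\epsilon}]$ & $K^\epsilon\sqrt{K/u}$ & $\sqrt{\frac{K}{(1+\eta)u}}$\\\hline
Uncoded & $[\frac1K,K^{-\epsilon}]$ & $K\log^{(t)}K$ & $\frac K{1+\eta}$\\\hline
Uncoded & $[\frac1K,1/\log^{(t)}K]$ & $K^{1+\epsilon}$ & $\frac K{1+\eta}$\\\hline
\end{tabular}
\caption{Symmetric schemes with $R\le(1+\eta)u$, for fixed $\epsilon,\eta,t$, large $K$ and $N\ge K$.}
\label{tab2}
\end{table}

\textit{Notations and Terminology:} We write $[n]=\{1,\dots,n\}$. Logarithms are binary, $\log^{(0)}x=x$ and $\log^{(t+1)}x=\log\log^{(t)}x$. The first $h-1$ letters of a word $w$ are denoted $w_{<h}$. For a random vector $X$, $\Var X=\E\|X-\E X\|^2$. Densities on a finite set are taken relative to the uniform distribution, and for a density $p$ we write $\|p\|^2$ for the average of $p^2$. An edge coloring is \emph{strong} if every color class is an induced matching. Equivalently, the classes are cliques in the complement of the square of the line graph.

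\section{Symmetric Caching Schemes and Bipartite Graphs}
\label{sec:model}
The files $W_1,\dots,W_N$ are vectors in $\F_2^F$; longer subfiles are processed one bit at a time. We assume $N\ge K$.

In a $(K,F,D,S)$ \emph{scheme}, user $k$ is assigned a subspace $\C Z_k\subseteq\F_2^F$ of codimension $D\ge1$. It stores $\langle z,W_i\rangle$ for every $i$ and every $z$ in a basis of $\C Z_k$. The placement is thus \emph{symmetric} in the files. Given the demands $d_1,\dots,d_K$, the server broadcasts $S$ bits, from which each user $k$ recovers $W_{d_k}$ with the help of its cache. Hence
\[
1-M/N=D/F,\qquad R=S/F.
\]
The placement is \emph{uncoded} if each $\C Z_k$ is spanned by unit vectors. The scheme is \emph{linear} if, for each demand, the broadcast is a linear function of the files; compare \cite{CLTW}. The same definitions apply over $\F_{2^v}$, and such a scheme becomes binary when $F,D,S$ are multiplied by $v$.

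\begin{definition}
A scheme is $(u,\eta)$-optimal if $1-M/N\ge u$ and $R\le(1+\eta)u$.
\end{definition}

\begin{lemma}
\label{lem:replicate}
A linear $(K_0,F_0,D,S)$ scheme gives a linear $(K,F,D,S)$ scheme for every $K$ and every $F\ge\lceil K/K_0\rceil F_0$. An uncoded placement remains uncoded.
\end{lemma}
\begin{IEEEproof}
Form $\lceil K/K_0\rceil$ groups of at most $K_0$ users, and give each group its own set of $F_0$ subfile indices. A user follows the given placement on the indices of its group and caches all other subfiles. The server sends the sum of the broadcasts of all groups. Each user can compute and subtract the broadcasts of the other groups.
\end{IEEEproof}

The next lemma is the correspondence of \cite{YTCC}, with subfiles and transmissions exchanged as in \cite{SZG}.

\begin{lemma}
\label{lem:graph}
Suppose that a bipartite graph between $K_0$ users and $S$ slots has a strong edge coloring with $F_0$ colors, and that every user has degree at least $D$. Then there is a linear $(K_0,F_0,D,S)$ scheme with uncoded placement.
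\end{lemma}
\begin{IEEEproof}
Delete edges until every user has degree $D$. Index the subfiles by the colors, and let each user cache the colors absent from its edges. In slot $y$, send the sum over all edges $(j,y)$ of the subfile of $W_{d_j}$ indexed by the color of $(j,y)$. If $k\ne j$ is also adjacent to $y$, then this color is absent at $k$, because its class is an induced matching. Thus $k$ cancels every term but its own, and obtains one missing subfile from each of its $D$ slots.
\end{IEEEproof}

\section{Lower Bounds}
\label{sec:lower}
Part (a) below is the cut-set bound of \cite{MaN}, and part (b) is contained in \cite[Theorem 1]{Kri}. Part (c) adapts a linear independence argument used for storage codes \cite{GTC}.

\begin{theorem}
\label{thm:lower}
Every scheme satisfies the following.
\begin{itemize}
\item[(a)] $R\ge1-M/N$.
\item[(b)] If the placement is uncoded, then $RF\ge K(1-M/N)$.
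\item[(c)] If the scheme is linear, then $RF^2\ge K$.
\end{itemize}
Part (a) also holds for arbitrary placements.
\end{theorem}
\begin{IEEEproof}
One cache and $N$ suitable broadcasts determine all files, so $M+NR\ge N$. This is (a).

For the other parts, let user $k$ demand $W_k$, and set the remaining files to zero. In (b), some subfile index is uncached at $K'\ge KD/F$ users. Let this subfile vary in their $K'$ files, with all other subfiles zero. The caches of these users are then zero, so the broadcast must distinguish $2^{K'}$ cases.

In (c), the broadcast is $\sum_jB_jW_j$ for some $S\times F$ matrices $B_j$. Suppose that $\sum_jc_jB_j=0$ with $c_k\ne0$. Choose $0\ne v\in\C Z_k^\perp$ and put $W_j=c_jv$. User $k$ sees a zero cache and a zero broadcast although $W_k\ne0$, which is impossible. Hence the $B_j$ are linearly independent and $K\le SF$.
\end{IEEEproof}

\section{A Linear Scheme based on Translations and Monomials}
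\label{sec:linear}
We need a version of the geometric construction of \cite{AMS}. The use of lattice points on a sphere goes back to Behrend \cite{Beh}.

\begin{lemma}
\label{lem:sphere}
Let $L\ge2$ and $Y=\{0,\dots,L-1\}^m$. There are a set $A\subseteq Y$ and sets $\C N_a\subseteq Y$ for $a\in A$ such that
\[
|A|\ge\frac{(L/6)^m}{mL^2},\qquad
\frac{|Y\setminus\C N_a|}{|Y|}\le2\exp\Big(-\frac m{8L^4}\Big),
\]
and, with addition in $\mathbb Z^m$,
\begin{equation}
\label{eq:disjoint}
(\C N_a+a)\cap(\C N_a+b)=\emptyset\quad\text{for distinct }a,b\in A.
\end{equation}
\end{lemma}
\begin{IEEEproof}
At least $L^m/(mL^2)$ points of $Y$ have the same norm. The number of integer vectors of squared norm less than $m$ is at most $(\sum_{z\in\mathbb Z}\exp(1-z^2))^m\le6^m$. A greedy choice among the points of equal norm therefore gives a set $A$ of the stated size with $\|a-b\|^2\ge m$ for distinct $a,b\in A$.

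Let $\bar y$ be the mean of $Y$, and let $\C N_a$ consist of the $y\in Y$ with $|\langle y-\bar y,a\rangle|<m/4$. Hoeffding's inequality bounds its complement as claimed. If $y+b=y'+a$, then
\[
\langle y-y',a\rangle=\langle a-b,a\rangle=\tfrac12\|a-b\|^2\ge m/2,
\]
so $y$ and $y'$ cannot both lie in $\C N_a$.
\end{IEEEproof}

\subsection{Coded Caching Scheme Construction}
Let $L_1,L_2\ge2$ be powers of two, and let $m_1,m_2$ satisfy
\[
P:=L_1^{m_1}=(2L_2)^{m_2}.
\]
Apply Lemma \ref{lem:sphere} to $(L_i,m_i)$ for $i=1,2$, and denote the resulting sets by $Y_i$, $A_i$ and $\C N^i_a$. We work over the field $\F$ with $2L_2$ elements.

Fix any bijection $\xi:Y_1\to\F^{m_2}$. For an exponent vector $v$, define $\chi_v:Y_1\to\F$ by $\chi_v(y)=\prod_i\xi_i(y)^{v_i}$, where $0^0=1$. Then $\chi_v\chi_{v'}=\chi_{v+v'}$. The functions $\chi_v$ with $v\in Y_2+Y_2$ are linearly independent, since all their exponents are less than $|\F|$. Aligning interference along monomials is an idea of Cadambe and Jafar \cite{CJ}.

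The users are the pairs $(k,a)\in A_1\times A_2$. The subfiles are indexed by $X=\{0,\dots,2L_1-1\}^{m_1}$. For $f:Y_1\to\F$, define $\Theta_{k,a}f\in\F^X$ by
\[
(\Theta_{k,a}f)(y+k)=\chi_a(y)f(y)\qquad(y\in Y_1),
\]
with value zero outside $Y_1+k$. For each $v\in Y_2$, the server sends the symbol
\begin{equation}
\label{eq:broadcast}
\sum_{(j,b)\in A_1\times A_2}\langle\Theta_{j,b}\chi_v,\,W_{d_{j,b}}\rangle.
\end{equation}

To describe the placement, put
\begin{equation}
\label{eq:D}
D=\min_{a\in A_2}|\C N^2_a|-\max_{k\in A_1}|Y_1\setminus\C N^1_k|,
\end{equation}
and suppose that $D\ge1$. Fix a user $(k,a)$. The functions in $\operatorname{span}\{\chi_v:v\in\C N^2_a\}$ that vanish outside $\C N^1_k$ form a space of dimension at least $D$. Choose a $D$-dimensional subspace $\C D$ of it, and put
\[
\C J=\Theta_{k,a}\C D,\qquad\C I=\sum_{(j,b)\ne(k,a)}\Theta_{j,b}\C D.
\]

\begin{lemma}
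\label{lem:align}
We have $\dim\C J=D$ and $\C I\cap\C J=\{0\}$.
\end{lemma}
\begin{IEEEproof}
It suffices to show that
\[
\Theta_{k,a}f=\sum_{(j,b)\ne(k,a)}\Theta_{j,b}f_{j,b},\qquad f,f_{j,b}\in\C D,
\]
implies $f=0$. The term indexed by $(j,b)$ is supported on $\C N^1_k+j$. By \eqref{eq:disjoint}, the terms with $j\ne k$ vanish on $\C N^1_k+k$. Therefore
\[
\chi_af=\sum_{b\ne a}\chi_bf_{k,b}
\]
on $\C N^1_k$. Both sides vanish elsewhere, so this identity holds on all of $Y_1$. Its left side uses exponents in $\C N^2_a+a$, and its right side uses exponents in the sets $\C N^2_a+b$ with $b\ne a$. By \eqref{eq:disjoint} again, no exponent occurs on both sides. Hence all coefficients of $f$ are zero.
\end{IEEEproof}

Let the cache space $\C Z_{k,a}$ be a complement of $\C J$ in $\F^X$ that contains $\C I$. It has codimension $D$ and does not depend on the demands. For any $f\in\C D$, the user combines the symbols \eqref{eq:broadcast} into $\sum_{j,b}\langle\Theta_{j,b}f,W_{d_{j,b}}\rangle$, and its cache supplies every term but its own. It thus learns $\langle z,W_{d_{k,a}}\rangle$ for all $z\in\C J$. As $\C J\oplus\C Z_{k,a}=\F^X$, it recovers its file.

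\begin{proposition}
\label{prop:linear}
For every $\beta>0$ there are a finite field $\F$ of characteristic two and an integer $P_0>1$ with the following property. For every sufficiently large power $P$ of $P_0$, there is a linear $(K_0,F_0,D,S)$ scheme over $\F$ with
\[
K_0\ge P^{2-2\beta},\quad F_0\le P^{1+\beta},\quad P^{1-\beta}\le S\le P,
\]
and $D=(1-o(1))S$ as $P\to\infty$.
\end{proposition}
\begin{IEEEproof}
First choose $L_1$ with $\log L_1\ge4/\beta$, and define $\kappa>0$ by $\exp(-1/(8L_1^4))=L_1^{-\kappa}$. Then choose $L_2\ge L_1$ with $\log(2L_2)\ge2/\kappa$. Take $\log P_0=\log L_1\cdot\log(2L_2)$, so that $m_1,m_2$ are integers.

These choices give $16^{m_i}\le P^\beta$ and $2^{m_2}\le P^{\kappa/2}$. The bounds on $F_0=2^{m_1}P$ and $S=2^{-m_2}P$ follow. For large $P$, we also have $|A_i|\ge12^{-m_i}P/(m_iL_i^2)\ge P^{1-\beta}$. Finally, \eqref{eq:D} gives $D\ge(1-o(1))S-2P^{1-\kappa}$, while $S\ge P^{1-\kappa/2}$.
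\end{IEEEproof}

\section{Nearly Complete Bipartite Graphs for Uncoded Placement}
\label{sec:graph}
In the graphs of this section, one side consists of arrays of words and the other of states. An array moves a state by a random step, and the resulting state essentially serves as the color of the edge. Potential functions will show that the color classes are induced. Linear potentials are used for this purpose by Fischer et al.\ \cite{FLNRRS}, and quadratic ones by Yoshida \cite{Yos} for the weaker notion of positive matchings. We also borrow successive cancellation \cite{Cov} and code concatenation \cite{For}.

Fix $0<\beta\le1$ and a power of two $q$ with $\log q\ge4/\beta$. Put
\[
\C Q=\{0,\dots,q-1\},\qquad L=2q,\qquad\delta=\beta/4.
\]
A Hamming ball of radius $\delta b$ in $\C Q^b$ has at most $2^bq^{\delta b}\le q^{\beta b/2}$ points. The greedy construction therefore gives, for every $b$, a code $\C C_b\subseteq\C Q^b$ with
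\begin{equation}
\label{eq:code}
|\C C_b|\ge q^{b/(1+\beta)}\quad\text{and distance at least }\delta b.
\end{equation}

\subsection{Trackers}
A \emph{tracker of length $n$} consists of
\begin{itemize}
\item a state set $\Omega$ of size $2^\ell$;
\item for each $s\in\C Q^n$, a random step $\omega\to\omega'$, that is, a Markov kernel on $\Omega$;
\item a map $\Phi$ from $\Omega\times\C Q^n$ to a Euclidean space, and unit vectors $e_1,\dots,e_n$ in that space.
\end{itemize}
Its \emph{potentials} and their increments are
\[
\Psi_h=\langle e_h,\Phi\rangle,\qquad\Delta_h(w)=\Psi_h(\omega',w)-\Psi_h(\omega,w).
\]
The \emph{loss} $Z=Z(s,\omega,\omega')$ is the least nonnegative number such that
\begin{equation}
\label{eq:loss}
\Delta_h(w)\le\Delta_h(s)-\one[w_h\ne s_h]+Z
\end{equation}
for all $h$ and all $w$ with $w_{<h}=s_{<h}$. Thus, up to the loss, any other word falls behind $s$ at the first position where it differs from $s$.

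\begin{definition}
A tracker has parameters $(T,\Lambda,\zeta)$ if the following hold for every $s$, when $\omega$ is uniform and $\omega'$ results from the step for $s$.
\begin{itemize}
\item[(T1)] $\E Z\le\zeta$.
\item[(T2)] $\Var\Phi(\omega,s)\le T^2$.
\item[(T3)] $\sum_h\E\Delta_h(s)^2\le T^2$.
\item[(T4)] The density $p$ of $\omega'$ satisfies $\|p\|^2\le\exp(\Lambda/T^2)$.
\end{itemize}
\end{definition}

We will use $\Theta(T^2)$ independent trackers, at a cost of $\exp(O(\Lambda))$ colors per state. The main task is to make $\Lambda$ small while $\ell$ stays close to $n\log q$.

\begin{lemma}
\label{lem:tracker}
For every integer $r\ge0$ there is a constant $C_r$ such that the following holds. Fix $\zeta>0$. For all sufficiently large $n$ and all $T$ with
\begin{equation}
\label{eq:range}
(\log n)^2\le\log T\le\sqrt n,
\end{equation}
there is a tracker of length $n$ with parameters $(T,(\log^{(r)}n)^{C_r},\zeta)$ and $\ell\le(1+\beta)^{2r+1}n\log q$.
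\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix \ref{app}.
\end{IEEEproof}

\subsection{Graph Construction}
\begin{theorem}
\label{thm:graph}
Fix $\epsilon,\eta\in(0,1)$ and an integer $t\ge1$. For every sufficiently large integer $a$, there is a bipartite graph with sides $\C A$ and $\C Y$ such that
\begin{itemize}
\item $|\C A|=a$ and $|\C Y|\le a^{1+\epsilon}$;
\item every vertex of $\C A$ has degree at least $(1-\eta)|\C Y|$;
\item there is a strong edge coloring with at most $|\C Y|\log^{(t)}a$ colors.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $r=t+1$ and choose $\beta$ with $(1+\beta)^{2r+3}\le1+\epsilon$. For a large integer $d$, put
\[
n=\lceil(\log d)^2\rceil,\quad T=\frac{\delta\sqrt{\eta d}}{20},\quad\zeta=\frac{\eta\delta}{40},\quad\theta=\frac{\delta d}{10}.
\]
Then \eqref{eq:range} holds. Take the tracker of Lemma \ref{lem:tracker}, with $\Lambda=(\log^{(r)}n)^{C_r}$, and put
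\[
\lambda=\lceil(4/\eta)\exp(d\Lambda/T^2)\rceil=\exp(O(\Lambda)).
\]

\emph{Vertices.} Let $\C Y=\Omega^d$. Consider the $d\times n$ arrays $k$ whose columns lie in $\C C_d$. Such an array, with rows $k_1,\dots,k_d$, moves a uniform $y\in\C Y$ to a random $x\in\C Y$ by applying the step for $k_i$ to $y_i$, independently for each $i$. Write $\Phi(y,k)=\sum_i\Phi(y_i,k_i)$, define $\Psi_h(y,k)$ in the same way, and let
\[
m_h(k)=\E[\Psi_h(x,k)-\Psi_h(y,k)].
\]
By (T3), $|m_h(k)|\le dT$, so $\lfloor m_h(k)/\theta\rfloor$ takes at most $d$ values. By \eqref{eq:code}, there is a family of at least $a_d=q^{nd/(1+\beta)}d^{-n}$ arrays in which
\begin{equation}
\label{eq:means}
|m_h(j)-m_h(k)|\le\theta\quad\text{for all }j,k,h.
\end{equation}
Choose the least $d$ with $a_d\ge a$, and let $\C A$ consist of $a$ of these arrays. Since $\log a_{d-1}\sim\log a_d$, we have $\log a\sim nd\log q/(1+\beta)$. It follows that $|\C Y|\le a^{1+\epsilon}$ and $n\le\log a$. Moreover, for large $a$,
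\[
\lambda\le2^{2^{\log^{(r)}n}}=\log^{(t-1)}n\le\log^{(t)}a.
\]

\emph{Edges and colors.} Fix $k\in\C A$ and let $p_k$ be the density of $x$. Call a pair $(y,x)$ \emph{good for $k$} if
\begin{itemize}
\item[(i)] $\|\Phi(y,k)-\E\Phi(\cdot,k)\|\le\theta$;
\item[(ii)] $|\Psi_h(x,k)-\Psi_h(y,k)-m_h(k)|\le\theta$ for all $h$;
\item[(iii)] $\sum_iZ(k_i,y_i,x_i)\le\theta$;
\item[(iv)] $p_k(x)\le\lambda$.
\end{itemize}
By independence and Chebyshev's inequality, each of (i) and (ii) fails with probability at most $dT^2/\theta^2=\eta/4$. By Markov's inequality, (iii) fails with probability at most $d\zeta/\theta=\eta/4$, and (iv) fails with probability at most $\|p_k\|^2/\lambda\le\eta/4$.

Give each good pair the weight $\Pr(x\mid y)$. The total weight is at least $(1-\eta)|\C Y|$. The weight leaving any $y$ is at most $1$, and by (iv) the weight entering any $x$ is at most $\lambda$. By the integrality of maximum flows, we can choose at least $(1-\eta)|\C Y|$ good pairs so that each $y$ is used at most once and each $x$ at most $\lambda$ times. For each chosen pair, join $k$ to $y$ by an edge of color $(x,i)\in\C Y\times[\lambda]$, using different $i$ for pairs with the same $x$. Do this for every $k\in\C A$.

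\emph{The coloring is strong.} Let $(k,y)$ and $(j,y')$ be distinct edges of color $(x,i)$. Then $j\ne k$. Let $h$ be the first column in which $j$ and $k$ differ. They differ there in at least $\delta d=10\theta$ rows. Summing \eqref{eq:loss} over the rows and using (ii) and (iii) for $k$, we get
\[
\Psi_h(x,j)-\Psi_h(y,j)\le m_h(k)-8\theta.
\]
On the other hand, (ii) for $j$ and \eqref{eq:means} give
\[
\Psi_h(x,j)-\Psi_h(y',j)\ge m_h(k)-2\theta.
\]
Hence $\Psi_h(y,j)-\Psi_h(y',j)\ge6\theta$. If $(j,y)$ were an edge, (i) would bound this difference by $2\theta$. So $(j,y)$ is not an edge, and in particular $y\ne y'$. By symmetry, $(k,y')$ is not an edge either.
\end{IEEEproof}

\section{Analysis of the Schemes}
\label{sec:analysis}
In each case below we apply Lemma \ref{lem:replicate} with $F=\lfloor D/u\rfloor$. This choice gives $D/F\ge u$ and, as $F\to\infty$,
\begin{equation}
\label{eq:rate}
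R=S/F=(1+o(1))\,uS/D.
\end{equation}
What has to be checked is that $F\ge\lceil K/K_0\rceil F_0$.

\begin{theorem}
\label{thm:linear}
Fix $\epsilon,\eta\in(0,1)$. For every sufficiently large $K$ and every $u\in[1/K,K^{-\epsilon}]$, there is a $(u,\eta)$-optimal binary linear scheme with
\[
F\le K^\epsilon\sqrt{K/u}.
\]
Every $(u,\eta)$-optimal linear scheme, with symmetric placement and $N\ge K$, has $F\ge\sqrt{K/((1+\eta)u)}$.
\end{theorem}
\begin{IEEEproof}
Use Proposition \ref{prop:linear} with $\beta=\epsilon/5$, taking for $P$ the least power of $P_0$ that is at least $K^{\epsilon/2}\sqrt{Ku}$. Then $K^{\epsilon/2}\le P\le K$ and $F\ge P^{1-\beta}/(2u)$ for large $K$. Also $\lceil K/K_0\rceil F_0\le P^{1+\beta}+KP^{3\beta-1}$. Therefore
\[
\frac{\lceil K/K_0\rceil F_0}F\le2uP^{2\beta}+2KuP^{4\beta-2}\le4K^{4\beta-\epsilon}<1.
\]
By \eqref{eq:rate}, $R=(1+o(1))u$. Finally, $F\le P/u=O(K^{\epsilon/2}\sqrt{K/u})$, and passing to $\F_2$ multiplies $F$ by a constant. The lower bound is Theorem \ref{thm:lower}(c).
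\end{IEEEproof}

\begin{theorem}
\label{thm:uncoded}
Fix $\epsilon,\eta\in(0,1)$ and an integer $t\ge1$. For every sufficiently large $K$, there is a $(u,\eta)$-optimal scheme with uncoded placement and
\begin{itemize}
\item[(a)] $F\le K\log^{(t)}K$, whenever $1/K\le u\le K^{-\epsilon}$;
\item[(b)] $F\le K^{1+\epsilon}$, whenever $1/K\le u\le1/\log^{(t)}K$.
\end{itemize}
Every $(u,\eta)$-optimal scheme with symmetric uncoded placement and $N\ge K$ has $F\ge K/(1+\eta)$.
\end{theorem}
\begin{IEEEproof}
Put $\lambda=\log^{(t)}K$ and $\theta=\eta/3$. In both parts we take $D=\lceil(1-\theta)S\rceil$, so that \eqref{eq:rate} gives the required rate.

(a) Let $a=\lfloor uK\lambda\rfloor$, which tends to infinity with $K$. Apply Theorem \ref{thm:graph} with parameters $(\epsilon,\theta^2,t+1)$. For large $K$, both $a$ and $|\C Y|$ are at most $K$. At most a $\theta^2$ fraction of the edges is missing, so at least $(1-\theta)|\C Y|\ge|\C Y|/2$ vertices of $\C Y$ have degree at least $(1-\theta)a$. In Lemma \ref{lem:graph}, take these vertices as the users and $\C A$ as the slots. Then $S=a$ and
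\[
\lceil K/K_0\rceil F_0\le\frac{2K}{K_0}|\C Y|\log\lambda\le4K\log\lambda,
\]
whereas $K\lambda/4\le F\le K\lambda$.

(b) By part (a) with $\epsilon/3$, we may assume $u\ge K^{-\epsilon/3}$. Apply Theorem \ref{thm:graph} with $a=K$ and parameters $(\epsilon/3,\theta,t+1)$. Take $\C A$ as the users and $\C Y$ as the slots. Then $K_0=K$ and
\[
F_0\le S\log\lambda\le S\lambda/4\le F\le S/u\le K^{1+\epsilon}.
\]
The lower bound is Theorem \ref{thm:lower}(b).
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
Let $u=K^{-\alpha}$ for a fixed $0<\alpha\le1$, and require a rate of at most $(1+\eta)u$. Under symmetric placement, the least subpacketization is then $K^{(1+\alpha)/2+o(1)}$ for linear schemes, and it lies between $K/(1+\eta)$ and $K\log^{(t)}K$ for uncoded placement. The case $\alpha=1/2$ improves both the rate and the subpacketization of \cite{Kri} at the same cache size.

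The results are asymptotic, and the proofs need very large $K$. They do not cover a constant uncached fraction, and the lower bounds on $F$ do not cover placements that mix files or treat them differently. We do not know whether the factor $\log^{(t)}K$ in Theorem \ref{thm:uncoded}(a) can be replaced by a constant.

\appendices
\section{Proof of Lemma \ref{lem:tracker}}
\label{app}
The basic device is a counter that usually advances and occasionally jumps back. Advances make a wrong word fall behind. Jumps keep the state uniform, but let the wrong word catch up. We compensate for each jump by running trackers of much smaller length, and we store their states inside another counter.

\subsection{Counters}
Consider words of length $H$. Let $U,B,Q$ and $1/\gamma\ge2$ be powers of two with
\[
\gamma U\ge1,\qquad B\ge2UH/\gamma,\qquad Q\ge BL^H.
\]
A \emph{counter} has a register $x\in\mathbb Z_Q$ and a clock $c\in\{0,\dots,U-1\}$. For $w\in\C Q^H$ and $h\in[H]$, put $\kappa_h=L^{H-h+1}$ and
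\begin{align*}
v(w)&=\sum_{i=1}^Hw_iL^{H-i},&z(w)&=x-c\,v(w)\bmod Q,\\
\tau_h(w)&=\sum_{i=h}^Hw_iL^{h-1-i},&\rho_h(z)&=\frac{z\bmod B\kappa_h}{\kappa_h}.
\end{align*}
Note that $B\kappa_h$ divides $Q$ and $0\le\tau_h<1$. Define
\[
\psi_h(x,c;w)=4L^2\big(2\tau_h(w)\rho_h(z(w))+c\,\tau_h(w)^2\big),
\]
so that $0\le\psi_h\le12L^2B$. Call $z$ \emph{safe} if $U\le\rho_h(z)<B-U$ for every $h$. A uniform $z$ is unsafe with probability at most $2UH/B\le\gamma$.

The \emph{move for $s$} changes the clock and adjusts the register so that $z(s)$ stays fixed. Put $V=(1-\gamma)U$ and choose a uniform offset $o\in\{0,\dots,\gamma U-1\}$.
\begin{itemize}
\item If $z(s)$ is safe and $o\le c<o+V$, increase $c$ by one. This is a \emph{tick}.
\item If $z(s)$ is safe and $c=o+V$, set $c=o$. This is a \emph{reset}.
\item Otherwise do nothing.
\end{itemize}
For fixed $z(s)$ and $o$, the move permutes the clock values. From a uniform state, it ticks with probability at least $1-2\gamma$ and resets with probability at most $1/U$.

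\begin{lemma}
\label{lem:counter}
Suppose that $w_{<h}=s_{<h}$ and that the move for $s$ changes the clock by $\nu$. Then the increment of $\psi_h(\cdot\,;w)$ minus that of $\psi_h(\cdot\,;s)$ equals $-\nu\sigma$, where
\[
\sigma=4L^2(\tau_h(s)-\tau_h(w))^2.
\]
We have $\one[w_h\ne s_h]\le\sigma\le4L^2$. If the words also agree in positions $h,\dots,h+J-1$, then $\sigma\le4L^{2-2J}$.
\end{lemma}
\begin{IEEEproof}
Write $\tau=\tau_h(s)$ and $\tau'=\tau_h(w)$. For the identity we may assume that $z=z(s)$ is safe, since otherwise nothing changes. As $v(s)-v(w)=\kappa_h(\tau-\tau')$ and $|c(\tau-\tau')|<U$, we have $\rho_h(z(w))=\rho_h(z)+c(\tau-\tau')$ at every clock value. Therefore
\[
\psi_h(x,c;w)=4L^2\big(2\tau'\rho_h(z)+c\tau^2-c(\tau-\tau')^2\big),
\]
which gives the identity. If $w_h\ne s_h$, then
\[
|\tau-\tau'|\ge\frac1L-\frac{q-1}{L(L-1)}\ge\frac1{2L}.
\]
Finally, $|\tau-\tau'|\le1$ always, and agreement in $J$ further positions gives $|\tau-\tau'|\le L^{-J}$.
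\end{IEEEproof}

We now argue by induction on $r$. Implied constants may depend on $\beta,q,r,\zeta$, but not on $n$, $T$ or the words.

\subsection{The Case $r=0$}
Use one counter with $H=n$ and $\gamma\le\zeta/2$. Let $U$ be the largest power of two not exceeding $T/n^2$, and take $B$ and then $Q$ as small as allowed. Thus $B=O(T/n)$ and
\[
\ell=n\log L+O(\sqrt n)\le(1+\beta)n\log q.
\]
The step for $s$ is the move for $s$, with a reset replaced by doing nothing. Let $\Phi=(\psi_1,\dots,\psi_n)$, and let the $e_h$ be the standard unit vectors.

By Lemma \ref{lem:counter}, the loss is zero on a tick and at most one otherwise, which gives (T1). The quantities in (T2) and (T3) are at most $n(12L^2B)^2=o(T^2)$. Given a safe $z(s)$ and the offset $o$, the clock distribution changes only in that the mass at $o$ is transferred to $o+V$. Averaging over $o$ gives $|p-1|\le1/(\gamma U)$. Hence $\|p\|^2\le1+(\gamma U)^{-2}\le\exp(n^5/T^2)$, and we can take $C_0=5$.

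\subsection{From $r$ to $r+1$}
\emph{Words.} Let $G=\lceil2/\beta\rceil$. Choose constants $\gamma,\zeta'>0$ and an integer $J\ge1$, with $1/\gamma\ge2$ a power of two, such that
\begin{equation}
\label{eq:constants}
2\gamma+4L^{2-2J}+4L^2\zeta'/\delta\le\zeta/(2G).
\end{equation}
Put
\[
n'=\lceil(\log n)^3\rceil,\quad m=\lceil n/(Gn')\rceil,\quad b=\lceil(1+\beta)m\rceil.
\]
Pad each word $w$ with zeros to length $Gn'm=(1+o(1))n$. Cut it into $G$ consecutive \emph{pieces}, and cut each piece into $n'$ consecutive \emph{segments} of length $m$. Let $w^g$ be piece $g$ with $J$ zeros inserted after every segment. Its length is $H=n'(m+J)=O(n)$.

By \eqref{eq:code}, there is an injective encoding $\C Q^m\to\C C_b$. For $i\in[b]$, let $w^{g,i}\in\C Q^{n'}$ be the word whose letter in position $h'$ is the $i$th symbol of the encoding of segment $h'$ of piece $g$.

\emph{States.} For $g\in[G]$, let $U_g$ be the largest power of two not exceeding $Tn^{-2(G+1-g)}$, and let $B_g$ be the least power of two that is at least $2U_gH/\gamma$. By \eqref{eq:range},
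\begin{equation}
\label{eq:scales}
U_g\ge n^3,\quad B_g=O(T/n),\quad B_g/U_{g+1}=O(1/n),
\end{equation}
where the last bound applies for $g<G$. Put
\[
\mu_g=\frac{4L^2U_g}{\delta b},\qquad T_g=\frac T{2\mu_g\sqrt{Gb}}=\Theta\Big(\frac{\sqrt b\,T}{U_g}\Big).
\]
Then $n\le T_g\le n^{2G+1}$, so the pair $(n',T_g)$ satisfies \eqref{eq:range}. By induction there is a tracker $\C T_g$ of length $n'$ with parameters $(T_g,\Lambda',\zeta')$, where $\Lambda'=(\log^{(r)}n')^{C_r}$. Let $\ell_g$ be its number of state bits, and denote its map, unit vectors and potentials by $\Phi^g$, $e^g_{h'}$ and $\Psi^g_{h'}$.

The new state consists of $G$ counters $(x_g,c_g)$, with parameters $U_g,B_g,Q,\gamma$, and one extra register $x_0\in\mathbb Z_Q$. Here
\[
\log Q=\max_g\max\{b\ell_g,\ H\log L+\log B_g\}.
\]
The number of state bits is $(G+1)\log Q+O(\sqrt n)$. This is at most
\[
(1+o(1))(1+1/G)(1+\beta)^{2r+2}n\log q,
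\]
and hence at most $(1+\beta)^{2r+3}n\log q$, as required.

For a word $w$, put $z_0(w)=x_0$ and $z_g(w)=x_g-c_gv(w^g)\bmod Q$. Read the first $b\ell_g$ bits of $z_{g-1}(w)$ as $b$ states $\omega_{g,1}(w),\dots,\omega_{g,b}(w)$ of $\C T_g$. For fixed $w$, the $z_g(w)$ and the clocks form a system of coordinates on the state set. For a uniform state they are independent and uniform.

\emph{The step for $s$.} Work in the coordinates $z_g=z_g(s)$ and $c_g$, and run phases $g=G,G-1,\dots,1$ in this order. In phase $g$, make the move for $s^g$ on counter $g$. If it resets, also apply the step of $\C T_g$ for $s^{g,i}$ to $\omega_{g,i}(s)$, independently for each $i\in[b]$. Let $\C E_g$ be the event of this reset, and let $Z_{g,i}$ be the losses of these steps. We take $\C E_{G+1}$ to be empty.

Phase $g$ reads $z_g$ and alters only $(c_g,z_{g-1})$. When it begins, this pair is still uniform and independent of everything used by the earlier phases. In particular $\Pr(\C E_g)\le1/U_g$, and given $\C E_g$ the states $\omega_{g,i}(s)$ are independent and uniform before their steps.

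\emph{Potentials.} Let position $h\in[n]$ lie in segment $h'$ of piece $g$. Write $\hat\psi_h(\omega,w)$ for the potential of counter $g$ at the corresponding position of $w^g$. Let $\Phi$ be $\sqrt2$ times the vector formed by the $n$ numbers $\hat\psi_h$ and the $G$ blocks
\[
\mu_g\sum_{i=1}^b\Phi^g(\omega_{g,i}(w),w^{g,i}).
\]
Let $e_h$ have entry $1/\sqrt2$ at $\hat\psi_h$, have $e^g_{h'}/\sqrt2$ in block $g$, and vanish elsewhere. Then
\begin{equation}
\label{eq:potential}
\Psi_h(\omega,w)=\hat\psi_h(\omega,w)+\mu_g\sum_{i=1}^b\Psi^g_{h'}(\omega_{g,i}(w),w^{g,i}).
\end{equation}

\emph{Proof of (T1).} Let $w_{<h}=s_{<h}$, with $g,h'$ as above. Let $\iota=1$ if $w$ and $s$ differ in the segment containing $h$, and $\iota=0$ otherwise. We bound $\Delta_h(w)-\Delta_h(s)$.

Counter $g$ changes only in phases $g+1$ and $g$. Phase $g+1$ contributes at most $24L^2B_g\one[\C E_{g+1}]$ through the first term of \eqref{eq:potential}. By Lemma \ref{lem:counter}, a tick in phase $g$ contributes at most $-\one[w_h\ne s_h]$. Because of the inserted zeros, a reset contributes at most $4L^2U_g(\iota+L^{-2J})$.

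The two words have the same pieces before piece $g$, so $\omega_{g,i}(w)=\omega_{g,i}(s)$ in every state. Thus the second term of \eqref{eq:potential} changes only on $\C E_g$. The words $w^{g,i}$ and $s^{g,i}$ agree before position $h'$, and they differ at $h'$ for at least $\delta b\iota$ values of $i$. By \eqref{eq:loss} for $\C T_g$, the second term then contributes at most
\[
-\mu_g\delta b\iota+\mu_g\sum_iZ_{g,i}=-4L^2U_g\iota+\mu_g\sum_iZ_{g,i}.
\]
The terms containing $\iota$ cancel. Hence $Z\le\sum_gZ_g$, where
\begin{align*}
Z_g={}&\one[\text{no tick in phase }g]+24L^2B_g\one[\C E_{g+1}]\\
&+\one[\C E_g]\Big(4L^{2-2J}U_g+\mu_g\sum_iZ_{g,i}\Big).
\end{align*}
Phase $g$ sees the initial value of $z_g$ unless $\C E_{g+1}$ occurs, so it fails to tick with probability at most $2\gamma+o(1)$. By \eqref{eq:constants} and \eqref{eq:scales}, $\E Z_g\le\zeta/(2G)+o(1)$. This proves (T1).

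\emph{Proof of (T2).} The summands within each block are independent, so
\begin{align*}
\Var\Phi(\omega,s)&\le2n\max_g(12L^2B_g)^2+2\sum_g\mu_g^2bT_g^2\\
&=o(T^2)+T^2/2.
\end{align*}

\emph{Proof of (T3).} By \eqref{eq:potential}, the Cauchy--Schwarz inequality and (T3) for $\C T_g$,
\[
\E\Delta_h(s)^2\le2(12L^2B_g)^2+\frac{2\mu_g^2b^2T_g^2}{U_g}.
\]
The last term equals $bT^2/(2GU_g)$. By \eqref{eq:scales}, both terms are $O(T^2/n^2)$, and summing over $h$ gives (T3).

\emph{Proof of (T4).} Let $\pi_g$ be the density of a uniform $z_{g-1}$ after the $b$ steps of $\C T_g$. Then $\|\pi_g\|^2\le\exp(b\Lambda'/T_g^2)$, and
\[
b\Lambda'/T_g^2=O(\Lambda'U_g^2/T^2)=o(1).
\]
Given $z_g$ and the offset, the new clock in phase $g$ is uniform. A reset has occurred exactly when $z_g$ is safe and the new clock equals the offset. So the conditional density of the new pair $(c_g,z_{g-1})$, given the earlier phases, is
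\[
p_g=1+\frac{\one[z_g\text{ safe},\ c_g<\gamma U_g]}{\gamma U_g}\big(\pi_g(z_{g-1})-1\big).
\]
For every $z_g$, the average of $p_g^2$ over $(c_g,z_{g-1})$ is at most
\[
1+(\gamma U_g)^{-2}(\|\pi_g\|^2-1)=1+O(\Lambda'/T^2).
\]
The density of the final state is $p=\prod_gp_g$. Averaging $p^2$ over $(c_1,z_0)$, then over $(c_2,z_1)$, and so on, gives $\|p\|^2\le\exp(O(\Lambda')/T^2)$. Since $\log^{(r)}n'\le(\log^{(r+1)}n)^4$ for large $n$, (T4) holds with $C_{r+1}=4C_r+1$. This completes the induction.

\end{document}
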